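# Near-Optimal Bin Packing and Two-Resource Scheduling with Start Times Are Inherently Sequential Unless P ⊆ polyL

Claude

*Autonomous unpublished manuscript*

**Keywords:** bin packing, resource constrained scheduling, parallel algorithms, space complexity, non-approximability.

## Abstract

Two classical polynomial-time algorithms come extremely close to the optimum of an NP-hard problem. Karmarkar and Karp (1982) pack items into $L_{opt}+O(\log^2 L_{opt})$ bins. Srivastav and Stangier (1995) schedule unit tasks with start times and resource requirements in $C_{opt}+1$ time steps, if the resource bounds and the number of processors are large.

We show that, unless every problem in $P$ can be solved in polylogarithmic space, neither guarantee can even be approached in $NC$. Under this hypothesis no $NC$-algorithm for one-dimensional bin packing has additive error $L_{opt}^{1-\gamma}$, for any $\gamma>0$. The same holds for scheduling with start times and only two resources, even if the resource bounds and the number of processors exceed any fixed power of the fractional optimum.

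On the positive side, under the capacity conditions of Srivastav and Stangier, their guarantee $\lceil(1+\epsilon)C_{opt}\rceil$ is attainable in $NC$ if $1/\epsilon$ is polylogarithmic or all start times are equal. This answers the question they left open.

## 1 Introduction

### Problem Definition and Complexity

An instance of *resource constrained scheduling* has $n$ tasks of unit length, $m$ identical processors and $s\ge1$ resources with integer bounds $b_1,\dots,b_s$. Task $j$ has a start time $r_j\in\{1,2,\dots\}$, written in unary, and rational requirements $R_i(j)\in[0,1]$.

**Definition 1.1** *A schedule gives each task $j$ an integer time $z\ge r_j$. At most $m$ tasks may share a time, and together they may use at most $b_i$ units of resource $i$. The length of the schedule is the last time used.*

Let $C_{opt}$ be the minimum length. Let the integer $C\le C_{opt}$ be the minimum length if tasks may be divided fractionally among their admissible times.

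**Definition 1.2** *For an integer $l\ge 1$, the problem $BIN(l,1)$ is to pack $n$ items with rational sizes in $[0,1]$ into the minimum number $L_{opt}$ of bins of size $l$.*

Thus $BIN(1,1)$ is classical bin packing. It is the scheduling problem with one resource of bound 1, no start times and unlimited processors.

Both problems are NP-hard. We ask how much of their polynomial-time approximability survives in parallel. Our lower bounds hold for all *polylog-space algorithms*, that is, deterministic algorithms whose work space is polylogarithmic in the input length $|I|$. These include all uniform $NC$-algorithms, even if quasi-polynomially many processors are allowed [Bo77].

The class of languages decidable in polylogarithmic space is called $polyL$. Our hypothesis is $P\not\subseteq polyL$. It implies $P\ne NC$, and the converse is not known.

### Previous Work

Srivastav and Stangier [SrSt95] construct in polynomial time a schedule of length at most $\lceil(1+\epsilon)C\rceil$, for $1/\epsilon\in\mathbb N$, under conditions of the form

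$$m\ge \frac{3(1+\epsilon)}{\epsilon^2}\ln(4C),\qquad b_i\ge\frac{3(1+\epsilon)}{\epsilon^2}\ln(4Cs)\quad\text{for all } i. \tag{1}$$

The choice $\epsilon=1/C$ gives length $C+1$. Their parallel result is much weaker: it gives a factor 2, without start times, for bounds above $\sqrt n$. They ask whether logarithmic bounds suffice for a factor 2 in parallel. They also point out that the $P$-completeness of linear programming stands in the way of parallelizing their method.

Bin packing has an asymptotic approximation scheme [VeLu81]. Karmarkar and Karp [KaKa82] achieve additive error $O(\log^2L_{opt})$, and Hoberg and Rothvoss [HoRo17] achieve $O(\log L_{opt})$ with randomization. Both algorithms solve linear programs to high accuracy. Recent preprints show NP-hardness for every constant additive error [Op26] and for error $o(\log^* L_{opt})$ [Do26].

Anderson, Mayr and Warmuth [AMW89] proved that computing the First-Fit-Decreasing packing is $P$-complete, but that its ratio $11/9$ can be reached in $NC$ by another algorithm. So the sequential nature of a method says little about its guarantee. We know of no earlier lower bound against arbitrary $NC$-algorithms for a bin packing guarantee that is attainable in polynomial time.

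Packing and covering linear programs can be approximated in parallel time polynomial in $1/\epsilon$ and $\log|I|$ [LuNi93, Yo01]. See [DiKo26] for a recent improvement and for lower bounds in an oracle model. Solving such programs exactly is $P$-complete [TrXh98]. This does not settle our question, because an instance with $n$ listed items determines its linear program only to accuracy $n^{-O(1)}$.

### The Results

Logarithms written $\log$ are binary. For $0<\delta<1$ put

$$\eta_\delta(x)=2^{-(\log x)^\delta}.$$

For every fixed $\gamma>0$ we have $x\,\eta_\delta(x)\ge x^{1-\gamma}$ for large $x$. Our two main results are (a) and (b).

*(a) Assume $P\not\subseteq polyL$, and fix $l$ and $\delta$. No polylog-space algorithm for $BIN(l,1)$ uses at most $(1+\eta_\delta(L_{opt}))L_{opt}$ bins for all large $L_{opt}$. For $l=1$ this holds even if all sizes lie in $(\frac14,\frac12)$* (Theorem 4.1).

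Under this hypothesis the additive error for bin packing therefore jumps from polylogarithmic in $P$ to almost linear in $NC$. For sizes in $(\frac14,\frac12)$, additive error $O(L_{opt}/\log^\kappa L_{opt})$ is possible in $NC$ for every $\kappa$, so little room is left (Remark 4.2).

*(b) Assume $P\not\subseteq polyL$, and fix $\kappa$ and $\delta$. No polylog-space algorithm finds a schedule of length at most $(1+\eta_\delta(C_{opt}))C_{opt}$ for all instances with start times, two resources, large $C_{opt}$ and $m,b_1,b_2\ge C^\kappa$. The same holds with arbitrarily many resources and only two distinct start times* (Theorem 3.3).

In particular, the guarantee $C+1$ of [SrSt95] is out of reach of every $NC$-algorithm, whether or not it uses linear programming. The hypothesis is also necessary for (a) and (b) as stated: if $P\subseteq polyL$, then the outputs of the algorithms in [KaKa82] and [SrSt95] can be computed bit by bit in polylogarithmic space.

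*(c) Under (1), a schedule of length at most $\lceil(1+\epsilon)C\rceil$ can be found in $NC$ if $1/\epsilon$ is polylogarithmic in $|I|$, or if all start times are equal* (Theorem 2.1).

Result (c) answers the question of [SrSt95]. It is a combination of tools developed by others, and it shows that the hardness in (b) needs both high accuracy and a second start time.

Our reductions start from a linear system that encodes an interactive proof. This step adapts known ideas: the sum-check protocol [LFKN92], its use along the layers of a computation [FoLu93, GKR15], and the link between space-bounded public-coin proofs and linear programming [Co89]. Kalai, Raz and Regev [KRR16] used proof systems in a related way to bound the space needed for general linear programming.

The new step is to embed such a system, with its unbounded number of constraints, into one item size or two resource requirements. The embeddings use numerical codes in the style of [GaJo79] and the lifting to a parabola familiar from Voronoi diagrams.

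Section 2 contains the algorithm. Section 3 treats the non-approximability of scheduling, and Section 4 that of bin packing. The linear system is constructed in the appendix (Section 5).

## 2 Parallel Scheduling

**Theorem 2.1** *Let $0<\epsilon\le1$ and assume (1). A schedule of length at most $\lceil(1+\epsilon)C\rceil$ can be found deterministically with $|I|^{O(1)}$ parallel processors in time $\epsilon^{-4}\log^{O(1)}|I|$. If all start times are equal, time $\log^{O(1)}|I|$ suffices.*

We use two known results.

**Proposition 2.2** ([Yo01]) *Consider a system $Ax\le a$, $A'x\ge a'$, $x\ge0$ with non-negative data of size $N$, and let $0<\xi<1$. In parallel time $\xi^{-4}\log^{O(1)}(N/\xi)$, with polynomially many processors, one can either find $x\ge0$ with $Ax\le(1+\xi)a$ and $A'x\ge a'$, or conclude that the system is infeasible.*

**Proposition 2.3** ([Ni94, Si02]; see also [Ha19]) *Suppose that finitely many automata read the same word once from left to right. Let $N$ bound their number, their numbers of states, the word length and the alphabet size, which is a power of two. In parallel time $\log^{O(1)}(N/\xi)$, with $(N/\xi)^{O(1)}$ processors, one can compute a list of words on which the acceptance frequency of each automaton is within $\xi$ of its acceptance probability on a uniform word.*

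**Proof of Theorem 2.1:** Let $D=n+\max_j r_j$, so $C\le D$. We may assume $\epsilon\ge1/D$, because raising $\epsilon$ to $1/D$ preserves both (1) and the claimed length. Put $\xi=\epsilon/400$. Regard the processors as one more resource, and let $b$ denote the bound of an arbitrary resource.

*Fractional schedule.* Apply Proposition 2.2 to all lengths between $\max_j r_j$ and $D$ in parallel, and take the least length $C'$ for which it returns a solution. Then $C'\le C$. After scaling down tasks that are covered more than once, we have a fractional assignment to $\{1,\dots,C'\}$ with loads at most $(1+\xi)b$. If all start times are equal, Proposition 2.2 is not needed, since it is optimal to spread every task uniformly.

*Enlargement.* Following the idea of [SrSt95], multiply the assignment by $1/(1+\epsilon)$. Spread the remainder of each task uniformly over $\lceil\epsilon C'\rceil$ new times. There are now at most $\lceil(1+\epsilon)C\rceil\le2C$ times, and every load is at most $(1+\xi)b/(1+\epsilon)$.

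*Rounding.* Let $Q$ be the least power of two with $Q\ge 2n(2D+1)/\xi$. Round the requirements up to multiples of $1/Q$. Round the assignments down to multiples of $1/Q$, and give the remainders to the last time. Each load grows by at most $\xi/2$, so it is at most $b/\rho$, where $\rho=(1+\epsilon)/(1+2\xi)$.

Let the tasks choose their times independently with these probabilities. By the Chernoff bound, a given load exceeds $b$ with probability at most $\exp(-b(\ln\rho-1+1/\rho))$. Since $(1+\epsilon)\ln(1+\epsilon)-\epsilon\ge3\epsilon^2/8$,

$$\ln\rho-1+\frac1\rho\ \ge\ \frac{(1+\epsilon)\ln(1+\epsilon)-\epsilon-2\xi\epsilon}{1+\epsilon}\ \ge\ \frac{0.37\,\epsilon^2}{1+\epsilon}.$$

By (1), the failure probabilities add up to at most

$$2Cs\,(4Cs)^{-1.11}+2C\,(4C)^{-1.11}\le 4^{-0.11}<0.9 .$$

Each load is tested by an automaton with $nQ+1$ states that reads one symbol from $\{1,\dots,Q\}$ per task. Apply Proposition 2.3 with error $1/(20D(s+1))$. Some word in the list passes all tests, and we find it by checking all words in parallel. □

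## 3 Non-Approximability

### Splitting Systems

We write $e_\alpha$ for the unit vector with index $\alpha$.

**Definition 3.1** *A splitting system of size $N$ has a set $V$ of at most $N$ nodes, arranged in levels $0,\dots,L$ with $L\le N$. It has a start $\iota$ on level $L$, a goal $\omega$ on level $0$, and $K\le N$ moves. A move $k=(\alpha;\beta,\gamma)$ leaves a node $\alpha$ and enters two nodes $\beta,\gamma$, possibly equal, on the next lower level. Its column is*

$$a_k=e_\alpha-\tfrac12e_\beta-\tfrac12e_\gamma .$$

*At least one move leaves $\iota$, and at least two moves enter $\omega$.*

- *The system is **solvable** if $\sum_kx_ka_k=e_\iota-e_\omega$ for some $x\in[0,1]^K$ with $Nx$ integral.*
- *The system is **blocked** if some $\pi\in[0,1]^V$ satisfies $\pi_\omega=1$, $\pi_\iota\le\frac12$ and $\langle\pi,a_k\rangle\ge0$ for all $k$.*

**Proposition 3.2** *Given a Boolean circuit of size $S$ with its input, one can construct in space $O(\log^2S)$ a splitting system whose size $N=2^{O(\log^2S)}$ is a power of two. The system is solvable if the circuit outputs 1, and blocked otherwise.*

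The proof is in the appendix.

Circuit evaluation is $P$-complete. An algorithm can be run on the output of a reduction by recomputing each bit when it is needed. Hence $P\subseteq polyL$ follows as soon as solvable and blocked systems can be distinguished in space $\log^{O(1)}N$.

Both embeddings use the following code. Identify the nodes with numbers in $\{1,\dots,N\}$, put $\Lambda=5N^4$, and let

$$\sigma(\alpha)=\alpha+\Lambda\alpha^2+\Lambda^2\alpha^3+\Lambda^3\alpha^4 .$$

The base-$\Lambda$ digits of a sum of four values of $\sigma$ are the first four power sums of the arguments. Newton's identities therefore give:

$$\text{a sum of four values of }\sigma\text{ is less than }\Lambda^4\text{ and determines the multiset of its arguments.} \tag{2}$$

The main result of this section is

**Theorem 3.3** *Fix $\kappa\in\mathbb N$ and $0<\delta<1$. Consider the scheduling instances with $m\ge C^\kappa$ and all $b_i\ge C^\kappa$ in one of the following classes:*

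*(i) $s=2$;*

*(ii) $s\le C$, and there are only two distinct start times.*

*Suppose that a polylog-space algorithm finds a schedule of length at most $(1+\eta_\delta(C_{opt}))C_{opt}$ for every instance of the class with sufficiently large $C_{opt}$. Then $P\subseteq polyL$.*

For $\kappa\ge3$ and large $C$, these instances satisfy (1) with $\epsilon=1/C$. So they can be scheduled within $C+1$ in polynomial time.

### Plans

In a scheduling instance all times have the same capacity. We first show that start times let us prescribe different loads, of either sign, for different periods.

**Definition 3.4** *A plan has phases $1,\dots,Z$, where $Z\ge2$, and finitely many groups. Group $g$ has a rational mass $\mu_g\ge0$, a release phase $r_g$ and a vector $v_g\in\{1\}\times\mathbb Q^s$. The plan also has a vector $v_*\in\{1\}\times\mathbb Q^s$ and targets $\ell_z\in\mathbb Q^{s+1}$ with $\sum_z\ell_z=\sum_g\mu_gv_g$.*

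*The plan is **realizable** if each mass $\mu_g$ can be divided into parts $x_{gz}\ge0$, for $z\ge r_g$, such that $\sum_gx_{gz}v_g=\ell_z$ for all $z$.*

*It is **refuted** by prices $p_1,\dots,p_Z\in\mathbb R^{s+1}$ if*

$$\langle p_{z+1}-p_z,v_*\rangle\ge1\qquad(1\le z<Z), \tag{3}$$

$$\sum_g\mu_g\min_{z\ge r_g}\langle p_z,v_g\rangle\ \ge\ \sum_z\langle p_z,\ell_z\rangle+\frac12 . \tag{4}$$

We say that an integer $A\ge2$ *bounds* the plan if it is at least $Z$, $s+1$, the number of groups, and the absolute value of every mass and every coordinate.

**Lemma 3.5** *Let $A$ bound a plan. There is an integer $A_1\ge A$, given by a fixed polynomial in $A$, with the following property. For all integers $H\ge1$ and $B\ge8A_1^4$ one can construct a scheduling instance with $s$ resources, $Z$ distinct start times, $m,b_i\ge B$ and $H\le C\le2ZH$, such that:*

- *if the plan is realizable, then $C_{opt}\le ZH$;*
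- *if it is refuted by prices with entries in $[-A,A]$, then $C\ge ZH+H/(8A_1^3)$.*

*The construction takes space polylogarithmic in $A$, $H$, $B$ and the encoding length of the plan.*

**Proof:** *Equal targets.* Put $m_0=2A^3$. For each phase $z$ add a *filler* group, released in phase $z$, whose mass times its vector equals $m_0v_*-\ell_z$. Its mass is at least $m_0/2$, so the coordinates of its vector lie in $[-4A,4A]$. Replace all targets by $m_0v_*$. A realizable plan stays realizable.

If the plan is refuted, then (3) gives, for $z'>z$,

$$\langle p_{z'}-p_z,\ m_0v_*-\ell_z\rangle\ge m_0-2A^3=0 .$$

So every filler is cheapest in its release phase. Both sides of (4) increase by the same amount, and (4) remains true.

*Non-negative data.* Apply the invertible linear map

$$(u_0,u_1,\dots,u_s)\mapsto\Big(u_0,\ \frac{u_0}2+\frac{u_1}{8A},\ \dots,\ \frac{u_0}2+\frac{u_s}{8A}\Big)$$

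to all vectors and targets, and its inverse transpose to the prices. Now $v_g\in\{1\}\times[0,1]^s$. The common target $c=(c_0,\dots,c_s)$ has entries at least 1, and

$$\sum_g\mu_gv_g=Zc. \tag{5}$$

By (5), adding the same vector to all prices preserves (4). So we may take the prices non-negative. Let $G$ be the number of groups, including fillers. Choose $A_1=A^{O(1)}$ to be at least $A$, $G+1$, and all entries of $c$ and of the prices.

*The instance.* Phase $z$ consists of the times $(z-1)H+1,\dots,zH$. Group $g$ becomes $H\lfloor B\mu_g\rfloor$ tasks with start time $(r_g-1)H+1$ and requirement vector $v_g$. Coordinate 0 stands for the processors. The bounds are $b_i=\lceil Bc_i\rceil+G$, and $m=b_0$.

The last filler shows that $C\ge H$. By (5), all tasks can be spread uniformly over the times $ZH+1,\dots,2ZH$, so $C\le2ZH$.

Suppose the plan is realizable. Choose non-negative integers $n_{gz}\le\lceil Bx_{gz}\rceil$ with $\sum_zn_{gz}=\lfloor B\mu_g\rfloor$. Run $n_{gz}$ tasks of group $g$ at every time of phase $z$. The loads are at most $Bc_i+G$, so $C_{opt}\le ZH$.

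Suppose the plan is refuted, and consider a fractional schedule within $ZH+E$ times, where $E\ge0$. Charge the prices $p_z$ in phase $z$, and $p_Z$ at the $E$ extra times. By (4), the tasks pay at least

$$HB\Big(\sum_z\langle p_z,c\rangle+\frac12\Big)-HA_1^3 .$$

Since $b_i\le Bc_i+A_1$, they pay at most

$$HB\sum_z\langle p_z,c\rangle+HA_1^4+2EBA_1^3 .$$

Hence $HB/2\le2HA_1^4+2EBA_1^3$. As $B\ge8A_1^4$, we obtain $E\ge H/(8A_1^3)$. □

### Two Resources

The next lemma arranges a splitting system on a line, so that every column is supported on an arithmetic progression. For integers $y,y'$ of equal parity put

$$\Delta(y,y')=2e_{(y+y')/2}-e_y-e_{y'} .$$

Call a vector $t$ *balanced* if $\sum_yt_y=\sum_yy\,t_y=0$. Every $\Delta(y,y')$ is balanced. Let $Y=3\Lambda^4$.

**Lemma 3.6** *From a splitting system one can construct, in space $O(\log N)$, balanced vectors $d,t_1,\dots,t_J\in\mathbb Q^{\{1,\dots,Y\}}$, with $J\le4N$ and $\ell_1$-norms at most 4. Each $t_\tau$ is a non-zero multiple of some $\Delta(y,y')$ with $y\ne y'$. Moreover:*

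- *if the system is solvable, then $\sum_\tau x_\tau t_\tau=d$ for some $x\in[0,1]^J$;*
- *if it is blocked, then some $\varphi\in[0,1]^Y$ satisfies $\langle\varphi,d\rangle\le-\frac12$ and $\langle\varphi,t_\tau\rangle\ge0$ for all $\tau$.*

**Proof:** For four nodes and $\theta\in\{0,1,2\}$ define the position

$$[\alpha_1\alpha_2\alpha_3\alpha_4,\theta]=3\sum_{i=1}^4\sigma(\alpha_i)+\theta .$$

By (2), it determines $\theta$ and the multiset of the nodes. Write $\alpha^{(\theta)}=[\alpha\alpha\alpha\alpha,\theta]$.

Let $\Phi$ be the linear map with $\Phi e_\alpha=e_{\alpha^{(0)}}-e_{\alpha^{(2)}}$, and put $d=\Phi(e_\iota-e_\omega)$. This vector is balanced, because $\alpha^{(2)}-\alpha^{(0)}=2$ for every node $\alpha$.

For a move $k=(\alpha;\beta,\gamma)$ put $u_\theta=[\beta\beta\gamma\gamma,\theta]$ and take the four vectors

$$\tfrac12\Delta(\beta^{(0)},\gamma^{(0)}),\qquad-\tfrac12\Delta(\beta^{(2)},\gamma^{(2)}),\qquad-\Delta(\alpha^{(0)},u_2),\qquad\Delta(\alpha^{(2)},u_0).$$

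If $\beta=\gamma$, the first two vanish and are omitted. The four midpoints are $u_0$, $u_2$, and twice $[\alpha\alpha\beta\gamma,1]$. Hence the four vectors add up to $\Phi a_k$. Giving each of them the coefficient $x_k$ proves the first claim.

Now let $\pi$ block the system. Set

$$\varphi_{[\alpha_1\alpha_2\alpha_3\alpha_4,0]}=\frac14\sum_{i=1}^4\pi_{\alpha_i},\qquad \varphi_{[\alpha\alpha\beta\gamma,1]}=\frac{\pi_\alpha}2\quad\text{for each move }(\alpha;\beta,\gamma),$$

and $\varphi=0$ elsewhere. The second rule is well defined, since $\alpha$ is the highest node of the multiset. The scalar products of $\varphi$ with the four vectors are $0$, $0$, $0$ and $\langle\pi,a_k\rangle\ge0$. Finally, $\langle\varphi,d\rangle=\pi_\iota-\pi_\omega\le-\frac12$. □

We now turn each column into an early phase and each position into a late phase. The release phases and the prices will confine each group to one phase of each kind.

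**Lemma 3.7** *From a splitting system one can construct, in space $\log^{O(1)}N$, a plan with $s=2$ that is bounded by some $A=N^{O(1)}$. If the system is solvable, the plan is realizable. If the system is blocked, the plan is refuted by prices with entries in $[-A,A]$.*

**Proof:** Take $d$ and $t_\tau$ from Lemma 3.6. For a balanced vector $t$ define $\hat t$ on $\{0,\dots,Y\}$ by

$$\hat t_y=\frac{t_y}y\quad(y\ge1),\qquad\hat t_0=-\sum_{y\ge1}\frac{t_y}y .$$

This map is linear, and

$$\sum_y\hat t_y=\sum_yy\,\hat t_y=\sum_yy^2\,\hat t_y=0. \tag{6}$$

*The plan.* The phases are $E_0,\dots,E_J,F_0,\dots,F_Y$, in this order. Put $v_*=(1,0,J+1)$. Groups are indexed by pairs $(\tau,y)$. Group $(\tau,y)$ is released in $E_\tau$ and has the vector

$$v_{\tau,y}=(1,\ y,\ y^2+\tau).$$

We define the masses together with a *reference placement*.

- For $\tau\ge1$ and $\hat t_{\tau,y}\ne0$ there is a group $(\tau,y)$ of mass $|\hat t_{\tau,y}|/\tau$. It is placed in $F_y$ if $\hat t_{\tau,y}>0$, and in $E_\tau$ otherwise.
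- For every $y$ there is a group $(0,y)$ of mass $8J$. One half is placed in $E_0$ and the other half in $F_y$.

Let $\ell^0_z$ be the load of phase $z$ under this placement. The targets are

$$\ell_{E_\tau}=\ell^0_{E_\tau},\qquad\ell_{F_y}=\ell^0_{F_y}-(0,0,\hat d_y).$$

By (6) they have the required sum. The construction uses only iterated rational arithmetic, which takes polylogarithmic space.

*The solvable case.* Let $\sum_\tau x_\tau t_\tau=d$ with $x\in[0,1]^J$. Start from the reference placement. Move the signed amount $f_{\tau,y}$ of group $(\tau,y)$ from $F_y$ to $E_\tau$, where

$$f_{\tau,y}=\frac{x_\tau\hat t_{\tau,y}}\tau\quad(\tau\ge1),\qquad f_{0,y}=-\sum_{\tau\ge1}f_{\tau,y}.$$

These amounts are available, because $0\le x_\tau\le1$ and $|f_{0,y}|\le4J$. By (6), the load of every $E_\tau$, including $E_0$, is unchanged. The load of $F_y$ decreases by

$$\sum_{\tau\ge0}f_{\tau,y}\,(1,y,y^2+\tau)=\Big(0,\ 0,\ \sum_{\tau\ge1}x_\tau\hat t_{\tau,y}\Big)=(0,0,\hat d_y).$$

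So all targets are met.

*The blocked case.* Let $\varphi$ be as in Lemma 3.6, and put $\varphi_0=0$. We begin with the coarse prices

$$p^0_{E_\tau}=(\tau,0,0),\qquad p^0_{F_y}=(y^2,-2y,1).$$

Under these prices $v_{\tau,y}$ costs $\tau'$ in $E_{\tau'}$, and $\tau+(y-y')^2$ in $F_{y'}$. Among its admissible phases, group $(\tau,y)$ therefore has unit cost $\tau$ in $E_\tau$ and $F_y$, and at least $\tau+1$ in all others. The vector $v_*$ costs $\tau$ in $E_\tau$ and $J+1+y^2$ in $F_y$, so its cost grows by at least 1 from each phase to the next.

Next we define corrections $p^1$. For $\tau\ge1$, let $\lambda_\tau(y)=\lambda_{\tau0}+\lambda_{\tau1}y$ be the affine function that agrees with $\varphi$ at the two outer positions of $t_\tau$. Its coefficients have absolute value at most $Y+1$. Put

$$p^1_{E_0}=0,\qquad p^1_{E_\tau}=\tau\,(\tau\lambda_{\tau1},\,-\lambda_{\tau0},\,-\lambda_{\tau1}),\qquad p^1_{F_y}=y\varphi_y\,(y^2,0,-1).$$

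With $\lambda_0=0$, we have for all $\tau\ge0$

$$\langle p^1_{E_\tau},v_{\tau,y}\rangle=-\tau y\,\lambda_\tau(y),\qquad\langle p^1_{F_y},v_{\tau,y}\rangle=-\tau y\,\varphi_y . \tag{7}$$

Choose $\Gamma=N^{O(1)}$, at least 2 and independent of $\varphi$, so that $|\langle p^1_z,v\rangle|\le\Gamma/4$ for every phase $z$, whenever $v$ is a group vector or $v_*$. Let $p=\Gamma p^0+p^1$. Then (3) holds, and group $(\tau,y)$ attains its least admissible cost in $E_\tau$ or in $F_y$.

**Claim:** The reference placement uses only cheapest admissible phases.

By (7), the unit cost of group $(\tau,y)$ in $E_\tau$ minus its unit cost in $F_y$ is

$$\tau y\,(\varphi_y-\lambda_\tau(y)).$$

This vanishes if $\tau=0$, if $y=0$, or if $y$ is an outer position of $t_\tau$. There remains the midpoint $y$ of $t_\tau$. Since $t_\tau$ is balanced,

$$t_{\tau,y}\,(\varphi_y-\lambda_\tau(y))=\langle\varphi-\lambda_\tau,t_\tau\rangle=\langle\varphi,t_\tau\rangle\ge0 .$$

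So $F_y$ is cheapest if $t_{\tau,y}>0$, and $E_\tau$ is cheapest if $t_{\tau,y}<0$. This proves the claim.

By the claim, the left side of (4) equals $\sum_z\langle p_z,\ell_z^0\rangle$. Furthermore,

$$\sum_z\langle p_z,\ell_z^0-\ell_z\rangle=\sum_y(\Gamma-y\varphi_y)\,\hat d_y=-\langle\varphi,d\rangle\ge\frac12 .$$

This is (4). All numbers involved are bounded by a fixed polynomial in $N$. □

### Two Start Times

**Lemma 3.8** *Lemma 3.7 also holds with the condition $s=2$ replaced by $Z=2$.*

**Proof:** Let $s=|V|$. Each move $k$ is a group of mass 1, released in phase 1, with vector $v_k=(1,a_k)$. Put

$$v_*=(1,-e_\omega),\qquad\ell_1=(L,\ e_\iota-e_\omega),\qquad\ell_2=\sum_kv_k-\ell_1 .$$

Let $x$ solve the system. Taking the scalar product of $\sum_k x_ka_k=e_\iota-e_\omega$ with the vector of levels gives $\sum_kx_k=L$. So placing $x_k$ in phase 1 and $1-x_k$ in phase 2 realizes the plan.

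Let $\pi$ block the system, and take $p_1=(0,\pi)$ and $p_2=0$. Then (3) holds because $\pi_\omega=1$. The left side of (4) is 0, and the right side is $\pi_\iota-\pi_\omega+\frac12\le0$. □

**Proof of Theorem 3.3:** Given a splitting system, build the plan of Lemma 3.7 in case (i), and that of Lemma 3.8 in case (ii). Choose a sufficiently large power of two $H=2^{O((\log N)^{1/\delta})}$ with $H\ge A_1$ and $\eta_\delta(H)<1/(8A_1^4)$. Apply Lemma 3.5 with

$$B=\max\{8A_1^4,\ (2ZH)^\kappa\}.$$

The resulting instance belongs to the required class and has length $2^{\log^{O(1)}N}$.

If the system is solvable, then $H\le C_{opt}\le ZH$. The algorithm returns a schedule of length at most

$$(1+\eta_\delta(H))\,ZH<ZH+H/(8A_1^3).$$

If the system is blocked, no schedule is this short. So the two cases can be distinguished in space $\log^{O(1)}N$, and Proposition 3.2 gives $P\subseteq polyL$. □

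## 4 Bin Packing

When the bins are small, one resource suffices and start times are not needed.

**Theorem 4.1** *Fix an integer $l\ge1$ and $0<\delta<1$. Suppose that a polylog-space algorithm for $BIN(l,1)$ uses at most $(1+\eta(L_{opt}))L_{opt}$ bins whenever $L_{opt}$ is sufficiently large.*

*(i) If $\eta=\eta_\delta$, then $P\subseteq polyL$.*

*(ii) If $\eta(x)=2^{-(\log\log x)^{2+\delta}}$, then every language in $P$ can be decided in space $|I|^{o(1)}$.*

*For $l=1$ it suffices that the algorithm handles sizes in $(\frac14,\frac12)$.*

**Proof:** Take a splitting system, and let $l=1$ at first. We use integer sizes and bins of capacity $U=40Y$, where $Y=3\Lambda^4$ as before. A bin is *full* if its items have total size exactly $U$.

*The items.* A *small type* $(\alpha\beta,\theta)$ consists of an unordered pair of nodes on the same level, possibly equal, and a tag $\theta\in\{0,1\}$. Its *code* is

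$$3(\sigma(\alpha)+\sigma(\beta))+\theta,$$

and its size is $11Y$ plus its code. By (2), the sum of two codes is less than $Y$, and it determines the multiset of the four nodes and the sum of the two tags.

The *closer* of two small types is an item of size $18Y$ minus the sum of their codes. Together the three items form a full bin. All sizes lie in $(U/4,U/2)$, so every full bin has exactly three items. Three small items have total size below $35Y$. Two closers and a third item exceed $45Y$. Hence every full bin consists of one closer and two small items.

To each move $(\alpha;\beta,\gamma)$ we assign a *block* of four full bins. Each bin contains a closer and one of two pairs of small items. The two pairs in a row have the same code sum, and therefore the same closer.

| number of bins | pair in state *off* | pair in state *on* |
|---|---|---|
| 1 | $(\beta\beta,0),\ (\gamma\gamma,0)$ | $(\beta\gamma,0),\ (\beta\gamma,0)$ |
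| 1 | $(\beta\gamma,1),\ (\beta\gamma,1)$ | $(\beta\beta,1),\ (\gamma\gamma,1)$ |
| 2 | $(\alpha\alpha,1),\ (\beta\gamma,0)$ | $(\alpha\alpha,0),\ (\beta\gamma,1)$ |

Put $u_\alpha=e_{(\alpha\alpha,0)}-e_{(\alpha\alpha,1)}$. Switching a block from off to on changes the vector of item multiplicities by

$$2u_\alpha-u_\beta-u_\gamma. \tag{8}$$

*The instance.* Let $M$ be a multiple of $N$. Take the items of $M$ copies of every block, all in state off. Then make two replacements:

- replace $2M$ items of type $(\iota\iota,1)$ by items of type $(\iota\iota,0)$;
- replace $2M$ items of type $(\omega\omega,0)$ by items of type $(\omega\omega,1)$.

The items to be replaced exist, because one move leaves $\iota$ and two moves enter $\omega$. The replacements add $2M(u_\iota-u_\omega)$ to the multiplicities and preserve the total size. So the total size is $L_0U$, where $L_0=4KM$.

**Claim 1:** If the system is solvable, then $L_{opt}=L_0$.

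For each move $k$, switch on $x_kM$ of the $M$ copies of its block. By (8), this changes the multiplicities by $2M(u_\iota-u_\omega)$. The resulting $L_0$ full bins contain exactly the items of the instance.

**Claim 2:** If the system is blocked, then $L_{opt}\ge L_0+M/(6U)$.

Give type $(\alpha\beta,0)$ the weight $(\pi_\alpha+\pi_\beta)/2$, and type $(\alpha\beta,1)$ the weight 0. Give a closer the negative of the least weight of a pair of small types that completes it to a full bin. Then every full bin has non-negative weight, and every item has weight at least $-2$.

Every bin in state off has weight exactly 0. To see this, we check that its pair is a lightest completion of its closer.

- In the first row, every completing pair has tags $0,0$ and nodes $\beta,\beta,\gamma,\gamma$. Its weight is $\pi_\beta+\pi_\gamma$.
- In the second row, every completing pair has tags $1,1$ and weight 0.
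- In the third row, the nodes are $\alpha,\alpha,\beta,\gamma$ and the tags are $0,1$. Since $\alpha$ lies on a different level from $\beta$ and $\gamma$, the two listed pairs are the only completions. The off pair weighs $(\pi_\beta+\pi_\gamma)/2$, which is at most the weight $\pi_\alpha$ of the on pair.

The total weight of the instance is therefore that of the replacements, namely $2M(\pi_\iota-\pi_\omega)\le-M$. A bin holds at most three items, so it weighs at least $-6$. Hence every packing has at least $M/6$ bins that are not full. Each of them wastes at least one unit of capacity. An optimal packing wastes $(L_{opt}-L_0)U$ units in total, and Claim 2 follows.

*Larger bins.* For $l\ge2$ put $h=l+2$ and $X=hU$. Increase every size by $X$, add $(h-3)L_0$ items of size $X$ and weight 0, and use the capacity $U'=hX+U$. Every size is at most $U'/l$, so after scaling this is an instance of $BIN(l,1)$.

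A bin now holds at most $h$ items. It is full exactly if it holds $h$ items and the original sizes among them add up to $U$. So Claim 1 remains true, and the proof of Claim 2 gives $L_{opt}\ge L_0+M/(2hU')$.

*Choice of $M$.* For every fixed $l$ we now have a constant $c$ such that $L_{opt}=L_0$ in the solvable case, and $L_{opt}\ge(1+N^{-c})L_0$ in the blocked case. The instance is constructed in space $O(\log M)$. Let $M\ge N$ be a sufficiently large power of two with $\eta(M)<N^{-c}$. Then the assumed algorithm distinguishes the two cases in space $\log^{O(1)}M$.

Recall that $\log N=O(\log^2S)$ for a circuit of size $S$. In case (i) we can take $\log M=O((\log S)^{2/\delta})$, so the circuit is evaluated in polylogarithmic space. In case (ii) we can take $\log\log M=O((\log S)^{2/(2+\delta)})=o(\log S)$, so it is evaluated in space $S^{o(1)}$. □

The proof uses only the number of bins. So the theorem also applies to algorithms that merely estimate $L_{opt}$ from above with the stated error.

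**Remark 4.2** For sizes in $(\frac14,\frac12)$, the linear grouping of [VeLu81] gives a nearly matching $NC$-algorithm. Let $k=\lceil\log^\kappa n\rceil$. Sort the items and cut the list, starting with the largest, into at most $k$ classes of $\lceil n/k\rceil$ items; the last class may be smaller. Pack each item of the first class alone. Round every other item up to the largest size in its class. The rounded items fit into $L_{opt}$ bins.

Their configuration linear program has at most $k$ rows and $O(k^3)$ columns, so one processor solves it in polylogarithmic time. Rounding up a basic optimal solution gives $L_{opt}+\lceil n/k\rceil+k$ bins in total. Since $L_{opt}\ge n/3$, the relative error is $O(2^{-\kappa\log\log L_{opt}})$. By Theorem 4.1(ii), the exponent cannot be improved to $(\log\log L_{opt})^{2+\delta}$ unless all of $P$ has subpolynomial space complexity.

## Conclusion

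- Unless $P\subseteq polyL$, every $NC$-algorithm has almost linear additive error for classical bin packing. The same holds for scheduling with start times and two resources with polynomially large bounds. In polynomial time, the errors are polylogarithmic and 1, respectively.

- Under condition (1), the sequential guarantee of [SrSt95] is attainable in $NC$ for polylogarithmic $1/\epsilon$, and for every $\epsilon$ if the start times are equal.

- Our reductions have quasi-polynomial size, so they do not prove $P$-completeness. The only superpolynomial step for additive error $L_{opt}^{1-\gamma}$ is Proposition 3.2.

- We leave open whether the guarantee $C+1$ is attainable in $NC$ for one resource together with the processor constraint, arbitrary start times and large bounds.

## 5 Appendix: From Circuits to Splitting Systems

We prove Proposition 3.2. The nodes will be the states of a sum-check verifier in the style of [LFKN92, FoLu93, GKR15].

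**The circuit.** Carrying every wire together with its negation makes the circuit monotone. Two layers of NAND gates simulate one layer of AND, OR and copy gates. So, after a logarithmic-space transformation, we may assume the following:

- The circuit has layers $0,\dots,T$, each indexed by $\{0,1\}^w$, where $T,w\ge1$ and $T,2^w\le S^{O(1)}$.
- Layer 0 holds known bits.
- Every other gate is the NAND of two gates of the preceding layer.
- The output is gate $o$ of layer $T$.

Put $R=T(2w+1)$. Let $\mathbb F$ be the field with $q=2^f$ elements, where $f$ is least with $q\ge4R$. Let $W_t:\mathbb F^w\to\mathbb F$ be the multilinear extension of the values in layer $t$. Let $D_t(a;u,v)$ be the multilinear extension of the predicate "gate $a$ of layer $t$ has first input $u$ and second input $v$". For all $a\in\mathbb F^w$ and $t\ge1$,

$$W_t(a)=\sum_{u,v\in\{0,1\}^w}D_t(a;u,v)\,\big(1-W_{t-1}(u)W_{t-1}(v)\big), \tag{9}$$

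because both sides are multilinear in $a$ and agree on $\{0,1\}^w$.

**Questions.** A *question* is a tuple $Q=(t,a,b,z)$ with $0\le t\le T$, $a,b\in\mathbb F^w$ and $z\in\mathbb F^k$. Here $0\le k\le2w$, and $k=0$ if $t=0$. Its *rank* is $t(2w+1)-k$.

Each question has an *answer* in $\mathbb F^2$. For $t=0$ it is $(W_0(a),W_0(b))$. For $t\ge1$ it is

$$\sum_{\substack{z'\in\{0,1\}^{2w-k}\\(u,v)=(z,z')}}\big(D_t(a;u,v),\,D_t(b;u,v)\big)\cdot\big(1-W_{t-1}(u)W_{t-1}(v)\big).$$

By (9), the answer is $(W_t(a),W_t(b))$ whenever $k=0$.

A *table* is a pair $g=(g_1,g_2)$ of univariate polynomials over $\mathbb F$ of degree at most 2. Two different tables agree at no more than two points. For every question $Q$ of rank $r\ge1$ we define successors $Q_\zeta$ of rank $r-1$, one for each $\zeta\in\mathbb F$, and a value $\mathrm{val}_Q(g)\in\mathbb F^2$ for each table $g$.

- If $k<2w$, let $Q_\zeta=(t,a,b,(z,\zeta))$ and $\mathrm{val}_Q(g)=g(0)+g(1)$.
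- If $k=2w$ and $z=(u,v)$, let $Q_\zeta=(t-1,u,v,\emptyset)$ for all $\zeta$, and
$$\mathrm{val}_Q(g)=\big(D_t(a;u,v),\,D_t(b;u,v)\big)\cdot\big(1-g_1(0)g_2(0)\big).$$

In both cases the map sending $\zeta$ to the answer of $Q_\zeta$ is a table. In the first case this holds because each summand has degree at most 2 in each variable. In the second case the map is constant. We call it the *true table* of $Q$. Its value is the answer of $Q$.

**The system.** A *claim* is a pair $(Q,y)$ with $y\in\mathbb F^2$. It is *true* if $y$ is the answer of $Q$. A claim of rank $r$ is a node on level $r(f+1)$. We merge all true claims of rank 0 into the goal $\omega$, and all false claims of rank 0 into one further node. The start is

$$\iota=\big((T,o,o,\emptyset),(1,1)\big).$$

It is true exactly if the circuit outputs 1.

For each question $Q$ of rank $r\ge1$, each table $g$ and each bit string $\nu$ of length $i<f$, there is also a node $(Q,g,\nu)$ on level $r(f+1)-1-i$. A string of length $f$ is read as an element $\zeta\in\mathbb F$, and then $(Q,g,\zeta)$ denotes the claim $(Q_\zeta,g(\zeta))$. The moves are

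$$\big((Q,\mathrm{val}_Q(g));\ (Q,g,\emptyset),\ (Q,g,\emptyset)\big)\qquad\text{and}\qquad\big((Q,g,\nu);\ (Q,g,\nu0),\ (Q,g,\nu1)\big).$$

The table $g(\zeta)=(\zeta,\zeta)$ gives a move leaving $\iota$. The true table of each question of rank 1 gives moves entering $\omega$.

Nodes and moves have names of $O(wf)=O(\log^2S)$ bits. To list the moves we only have to evaluate $W_0$ and the $D_t$, each of which is a sum of $2^w$ explicit products. So space $O(\log^2S)$ suffices. Let $N=2^{O(\log^2 S)}$ be a power of two that is at least $q^{4w+1}$, the number of nodes and the number of moves.

**Output 1.** Consider the following random walk from $\iota$. At a true claim, take the move that belongs to the true table. At a node $(Q,g,\nu)$, append a uniform random bit to $\nu$. The only claims visited are true ones, so the walk ends at $\omega$.

Let $x_k$ be the probability that move $k$ is used. Then $\sum_kx_ka_k$ is the expectation of the telescoping sum of the differences $e_{\text{current}}-e_{\text{next}}$ along the walk. Hence it equals $e_\iota-e_\omega$.

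A question $(t,a,b,z)$ with $z\in\mathbb F^j$ is visited with probability $q^{-2w-j}$ if $t<T$, and with probability $q^{-j}$ or 0 if $t=T$. Passing to a node $(Q,g,\nu)$ multiplies this probability by $2^{-|\nu|}$ or by 0. So $Nx$ is integral, and the system is solvable.

**Output 0.** Put $\pi=1$ on true claims, and $\pi=2r/q$ on false claims of rank $r$. At a node $(Q,g,\nu)$, let $\pi$ be the average of its values at the claims $(Q_\zeta,g(\zeta))$, taken over all $\zeta$ that extend $\nu$. Then $\pi\in[0,1]^V$.

Moves of the second kind satisfy $\langle\pi,a_k\rangle=0$. Moves leaving a true claim satisfy $\langle\pi,a_k\rangle\ge0$, since $\pi\le1$.

Consider a move leaving a false claim $(Q,\mathrm{val}_Q(g))$ of rank $r$. Then $g$ is not the true table of $Q$. So the claim $(Q_\zeta,g(\zeta))$ is true for at most two values of $\zeta$, and

$$\pi_{(Q,g,\emptyset)}\le\frac2q+\frac{2(r-1)}q=\frac{2r}q .$$

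Thus $\langle\pi,a_k\rangle\ge0$ here as well. Finally, $\pi_\omega=1$ and $\pi_\iota=2R/q\le\frac12$. So the system is blocked. □
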